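\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\begin{frontmatter}

\title{A Complexity Dichotomy for Removing Data Inconsistency with respect to a Fuzzy Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Data are inconsistent with respect to a fuzzy relation when related instances carry decisions that do not respect it. A granular approximation is the cheapest relabeling that restores consistency. Palangeti\'c, Cornelis, Greco and S\l{}owi\'nski showed how to calculate it for continuous Archimedean $t$-norms, at the price of replacing the loss function by a rescaled one. In this article, we study the problem without these two restrictions. For the rescaled losses, we give an exact polynomial algorithm for every continuous $t$-norm; it is strongly polynomial for the quantile loss. For the original losses and $t$-norms with smooth generators, we prove a dichotomy. With the quantile loss, accuracy $\varepsilon$ is attainable in time polynomial in the input size and $\log(1/\varepsilon)$ if all summands of the $t$-norm are $D$-convex, and the problem is NP-hard otherwise. With the squared loss, a weaker explicit condition separates the summands that become convex after a change of variable from those that make the problem NP-hard. In the Hamacher family, the two thresholds are the parameter values $1$ and $1/4$. We also extend the monotonicity of quantile approximations to all $t$-norms and give didactic examples.
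\end{abstract}

\end{frontmatter}

\section{Introduction}

Many prediction problems come with a relation between instances that the decision attribute is expected to respect: a better applicant should not get a worse rating, and similar houses should have similar prices. Observed data rarely comply. Rough sets \cite{pawlak}, in their dominance-based \cite{greco} and fuzzy \cite{dubois} versions as well, enclose the observed decision between two consistent approximations. For a crisp preorder, Kot\l{}owski and S\l{}owi\'nski \cite{ks} proposed instead to look for the consistent relabeling of minimal loss.

Palangeti\'c et al.\ \cite{source} carried this idea over to fuzzy $T$-preorders and called the optimal relabeling a \emph{granular approximation}. If the $t$-norm $T$ is continuous and Archimedean, a bijection $\varphi$ turns it into the {\L}ukasiewicz or the product $t$-norm. After replacing the loss $L(y,\hat y)$ by $L(\varphi(y),\varphi(\hat y))$, they obtain a linear program for the quantile loss and a quadratic program for the squared loss. Using network flows, they also prove that the quantile solutions increase with the quantile level. The later work on multi-class approximations \cite{multi} and classifiers \cite{fgac} computes with $t$-norms isomorphic to the {\L}ukasiewicz one.

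Two questions remain. The first concerns non-Archimedean $t$-norms. Already for the minimum, the consistent relabelings form a non-convex set. The second concerns the original loss. As observed in \cite{source}, rescaling may change the estimator for the quantile loss, and it changes the estimated quantity for the squared loss. General methods for monotone constraints \cite{hochbaum,aho} and for continuous submodular functions \cite{bach} handle non-convexity by discretization. Their running time is polynomial in $1/\varepsilon$, hence exponential in the number of correct digits.

This article addresses both questions. Theorem \ref{thm:exact} extends the exact calculation of \cite{source} to all continuous $t$-norms and to the nilpotent minimum. Our main result, Theorem \ref{thm:main}, concerns the original losses and smooth $t$-norms. For each loss it gives an explicit inequality on the generators. If the inequality holds, the problem reduces to polynomially many convex programs. If it fails anywhere, the problem is NP-hard. For the quantile loss, the inequality is equivalent to $D$-convexity of the summands, a property that appears in \cite{source} for a statistical reason. For common choices such as the Hamacher product, the rescaling in \cite{source} therefore cannot be avoided unless $\mathrm P=\mathrm{NP}$.

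The proofs build on several known ideas. Partial minimization preserves submodularity \cite{topkis}, and submodular minimization with a convex program as oracle has been used for flows over time \cite{hoppe} and for problems with indicator variables \cite{han}. Here it is combined with an exact penalty given by the fuzzy rough upper approximation. The hardness proof starts from a dual form of the counting networks of N.~Zadeh \cite{zadeh} and of Disser and Skutella \cite{disser}, who encode \textsc{Partition} with two such networks. We add one concave square, in the spirit of \cite{pardalos}. The main step is to show that every violation of our inequality allows this construction to be realized by an unweighted data set.

The article has the following structure. Section \ref{sec:prelim} collects the preliminaries. Section \ref{sec:calc} develops the algorithms, and Section \ref{sec:dich} presents the dichotomy. Section \ref{sec:prop} treats monotonicity in the quantile level. Examples are given in Section \ref{sec:ex} and open problems in Section \ref{sec:concl}. The hardness proof occupies Appendices A--C.

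\section{Preliminaries}\label{sec:prelim}

\subsection{Fuzzy logic connectives}

The facts in this subsection can be found in \cite{kmp}. A $t$-norm is a commutative, associative and non-decreasing operation $T$ on $[0,1]$ with neutral element $1$. Examples are $T_M(x,y)=\min(x,y)$, $T_P(x,y)=xy$, $T_L(x,y)=\max(0,x+y-1)$, and the nilpotent minimum $T_{nM}(x,y)$, which equals $\min(x,y)$ if $x+y>1$ and $0$ otherwise.

Every continuous $t$-norm is an ordinal sum. That is, there are intervals $[a,b]$ with disjoint interiors, called \emph{summands}, each with a continuous, strictly decreasing \emph{generator} $f:[a,b]\to[0,\infty]$, $f(b)=0$, such that
\[
T(x,y)=f^{-1}\big(\min(f(a),f(x)+f(y))\big),\qquad x,y\in[a,b],
\]
while $T(x,y)=\min(x,y)$ if no summand contains both arguments. The points outside the interiors of the summands are the idempotent elements. The $t$-norm is Archimedean if $[0,1]$ is a summand. A summand is \emph{$D$-convex} if $T(r,\cdot)$ is convex on $[a,b]$ for all $r\in[a,b]$.

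A \emph{scale} is an increasing bijection $\varphi$ of $[0,1]$. It transforms $T$ into the $t$-norm $T^\varphi(s,t)=\varphi(T(\varphi^{-1}(s),\varphi^{-1}(t)))$. Every continuous $t$-norm has a \emph{linearizing} scale, which fixes the idempotent elements and for which $T^\varphi(s,t)$ equals $\max(a,s+t-b)$ or $a+(s-a)(t-a)/(b-a)$ on each summand.

\subsection{Granular approximations}

Let $U$ be a set of $n$ instances. Fuzzy sets are mappings $U\to[0,1]$, with union and intersection given by $\max$ and $\min$. Let $R$ be a $T$-preorder, i.e., $R(u,u)=1$ and $T(R(u,v),R(v,w))\le R(u,w)$. A symmetric $T$-preorder is a $T$-equivalence. A fuzzy set $A$ is \emph{granularly representable} (GR) if $T(R(u,v),A(v))\le A(u)$ for all $u,v\in U$. Constant sets are GR, and so are unions and intersections of two GR sets. The upper approximation
\[
X^\uparrow(u)=\max_{v\in U}T(R(u,v),X(v))
\]
contains $X$ by reflexivity and is GR by transitivity. It equals $X$ if $X$ is GR.

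Given an observed fuzzy set $\bar A$, whose values we call labels, a granular approximation \cite{source} is a solution of
\begin{equation}\label{eq:main}
\text{minimize}\quad E(A)=\sum_{u\in U}L(\bar A(u),A(u))\quad\text{subject to $A$ being GR.}
\end{equation}
We write $E^*$ for the infimum. It is attained if $T$ is left-continuous, since the feasible set is then compact. We consider the quantile loss and the squared loss,
\[
L_p(y,x)=(x-y)_++p(y-x)\quad(p\in[0,1]),\qquad L_{\rm sq}(y,x)=(y-x)^2,
\]
where $t_+=\max(t,0)$. Both take values in $[0,1]$ and are $2$-Lipschitz in each argument. The \emph{rescaled} losses are $L(\varphi(y),\varphi(x))$ for a linearizing scale $\varphi$. For any scale, $A$ is GR for $(T,R)$ if and only if $\varphi\circ A$ is GR for $(T^\varphi,\varphi\circ R)$.

\subsection{Optimization and complexity}

Input numbers are rational and written in binary. A function on a compact box is \emph{polynomial-time computable} \cite{ko} if its values at rational points can be found within $2^{-i}$ in time polynomial in $i$ and the size of the point, and if arguments within $2^{-\mathrm{poly}(i)}$ of each other have values within $2^{-i}$. A function $F$ on a lattice is \emph{submodular} if $F(x\vee y)+F(x\wedge y)\le F(x)+F(y)$. We use the following results.

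\begin{itemize}
\item[(F1)] A submodular function on the subsets of a finite set $V$ can be minimized with $\mathrm{poly}(|V|)$ evaluations, additions, subtractions and comparisons \cite{iwata}.
\item[(F2)] Linear programs with at most two variables per inequality are solvable in strongly polynomial time \cite{dadush}. Convex quadratic programs are solvable exactly in polynomial time \cite{ktk}.
\item[(F3)] If $\Psi$ is a submodular set function on $V$, then its extension $\xi\mapsto\int_0^1\Psi(\{e:\xi_e>t\})\,dt$ is convex on $[0,1]^V$ \cite{lovasz}.
\item[(F4)] Let a convex function on a rational box be bounded in absolute value by a given number, and suppose it can be evaluated within $2^{-i}$ in polynomial time. Then a point whose value is within $\varepsilon$ of the infimum can be found in time polynomial in the size of these data and $\log(1/\varepsilon)$ (\cite[Section 4.3]{gls}, applied to the epigraph).
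\end{itemize}

\section{Calculation of granular approximations}\label{sec:calc}

\subsection{Reduction to a submodular set function}

In this subsection, $T$ is any $t$-norm and $E(X)=\sum_u\ell_u(X(u))$, where the functions $\ell_u:[0,1]\to[0,1]$ satisfy
\begin{equation}\label{eq:lip}
|\ell_u(s)-\ell_u(t)|\le\Lambda|s-t|+\delta
\end{equation}
for some $\Lambda,\delta\ge0$. We remove the constraints by charging a fuzzy set for its distance from its upper approximation:
\[
\Phi(X)=E(X)+\Lambda\sum_{u\in U}\big(X^\uparrow(u)-X(u)\big).
\]
Note that $0\le\Phi\le B$, where $B=(1+\Lambda)n$.

\begin{lemma}\label{lem:penalty}
The function $\Phi$ is submodular, $\inf\Phi\le E^*$, and $E(X^\uparrow)\le\Phi(X)+n\delta$ for every $X$.
\end{lemma}

\begin{proof}
By monotonicity of $T$, we have $(X\cup Y)^\uparrow=X^\uparrow\cup Y^\uparrow$ and $(X\cap Y)^\uparrow\subseteq X^\uparrow\cap Y^\uparrow$. Hence $X\mapsto X^\uparrow(u)$ is submodular. Every other term of $\Phi$ depends on one coordinate and satisfies the submodular inequality with equality. The second claim holds because $\Phi=E$ on GR sets. The third follows from (\ref{eq:lip}).
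\end{proof}

For each $v\in U$, partition $[0,1]$ into non-empty intervals $J_{v,0},\dots,J_{v,m_v}$, numbered from left to right. An index vector $k$ determines the \emph{cell} $C_k=\prod_vJ_{v,k_v}$. Put $F(k)=\inf_{C_k}\Phi$. For a subset $Z$ of $V=\{(v,j):v\in U,\ 1\le j\le m_v\}$, let $k_v(Z)$ be the largest $j$ with $(v,j)\in Z$, or $0$ if there is none, and define
\[
\Psi(Z)=F(k(Z))+B\Big(\sum_{v\in U}k_v(Z)-|Z|\Big).
\]

\begin{lemma}\label{lem:cells}
The set function $\Psi$ is submodular, $F(k(Z))\le\Psi(Z)$ for all $Z$, and $\min\Psi=\inf\Phi$.
\end{lemma}

\begin{proof}
If $X\in C_k$ and $Y\in C_l$, then $X\cup Y\in C_{k\vee l}$ and $X\cap Y\in C_{k\wedge l}$. Taking infima in the submodular inequality for $\Phi$ shows that $F$ is submodular. Since $0\le F\le B$, the submodular function $F(k)+B\sum_vk_v$ is non-decreasing. Together with $k(Z\cup Z')=k(Z)\vee k(Z')$ and $k(Z\cap Z')\le k(Z)\wedge k(Z')$, this gives the submodularity of $\Psi$. Finally, $|Z|\le\sum_vk_v(Z)$, with equality for the sets $\{(v,j):1\le j\le k_v\}$, and these sets realize all index vectors.
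\end{proof}

There are exponentially many cells, but by (F1) only polynomially many have to be examined.

\subsection{Exact calculation}

\begin{theorem}\label{thm:exact}
Suppose that the mappings $T(R(u,v),\cdot)$ are left-continuous and piecewise affine, and that their pieces are listed in the input. Then (\ref{eq:main}) can be solved exactly, in strongly polynomial time for $L_p$ and in polynomial time for $L_{\rm sq}$. This applies, in particular,
\begin{itemize}
\item[(a)] to $T_M$, $T_P$, $T_L$ and $T_{nM}$ with the original losses;
\item[(b)] to every continuous $t$-norm with the rescaled losses. The input then consists of $\varphi\circ\bar A$, $\varphi\circ R$, and the endpoints and types of the summands whose interiors contain values of $R$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\ell_u=L(\bar A(u),\cdot)$, $\Lambda=2$ and $\delta=0$. For each $v$, cut $[0,1]$ at $\bar A(v)$ and at the breakpoints of the mappings $T(R(u,v),\cdot)$, $u\in U$, using intervals $[0,t_1],(t_1,t_2],\dots$. The mappings are continuous at $0$, because $T(r,x)\le x$. Thus, for a given $k$, the mapping $T(R(u,v),\cdot)$ agrees on $J_{v,k_v}$ with an affine function $\tau_{uv}$. Consider
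\begin{equation}\label{eq:cell}
\begin{aligned}
&\text{minimize}&&\sum_{u\in U}\big(\ell_u(x_u)+2(w_u-x_u)\big)\\
&\text{subject to}&&w_u\ge\tau_{uv}(x_v),\quad x_v\in\mathrm{cl}\,J_{v,k_v},\qquad u,v\in U.
\end{aligned}
\end{equation}
Eliminating $w$ leaves a continuous function $\Phi_k$ on the closure of $C_k$ that equals $\Phi$ on $C_k$. So the optimal value of (\ref{eq:cell}) is $F(k)$. Moreover, $\Phi\le\Phi_k$ on the closure, because a non-decreasing function does not exceed its right limit.

For $L_p$, problem (\ref{eq:cell}) is a linear program with at most two variables per inequality. For $L_{\rm sq}$, it is a convex quadratic program. By (F1), (F2) and Lemma \ref{lem:cells}, we can find a minimizer $k$ of $F$, and a solution $X=(x_u)$ of (\ref{eq:cell}) for this $k$, within the stated time. Then $\Phi(X)=\inf\Phi$, and $X^\uparrow$ is optimal by Lemma \ref{lem:penalty}.

In case (a), each mapping has at most three pieces. In case (b), we apply the result to $T^\varphi$. If $r$ is idempotent, then $T^\varphi(r,x)=\min(r,x)$. If $r$ is interior to a summand $[a,b]$, then $T^\varphi(r,x)$ equals $x$ on $[0,a]$, has at most two pieces on $[a,b]$, and equals $r$ on $[b,1]$.
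\end{proof}

\subsection{Low accuracy for arbitrary $t$-norms}

For comparison, we record what discretization achieves. The cut construction is standard \cite{picard,hochbaum}. Transitivity makes it work without any continuity of $T$.

\begin{proposition}\label{prop:grid}
Let $T$ be any $t$-norm, $L$ either loss, and $K$ a positive integer. With $n^2K$ evaluations of $T$ to accuracy $1/(2K)$ and one minimum cut in a graph with $O(n^2K)$ arcs, one finds $X$ such that $E(X^\uparrow)\le E^*+6n/K$.
\end{proposition}

\begin{proof}
For $u,v\in U$ and $1\le j\le K$, find an integer $i\ge0$ with $i/K\le T(R(u,v),j/K)<(i+2)/K$, and require that $X(v)\ge j/K$ implies $X(u)\ge i/K$. Let $X$ minimize $E$ over $\{0,1/K,\dots,1\}^U$ under these implications. In the binary variables $[X(v)\ge j/K]$, this is a minimum weight closure problem, hence a minimum cut problem \cite{picard}. Any GR set rounded down to the grid satisfies the implications, so $E(X)\le E^*+2n/K$. The implications also give $X\le X^\uparrow\le X+2/K$, so $E(X^\uparrow)\le E(X)+4n/K$.
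\end{proof}

\section{A dichotomy for the original losses}\label{sec:dich}

We now fix a $t$-norm and ask whether the dependence on the accuracy in Proposition \ref{prop:grid} can be made logarithmic.

\begin{definition}
A continuous $t$-norm is \emph{smooth} if it is polynomial-time computable and has finitely many summands $[a,b]$, each with rational endpoints and a generator $f$ such that $f$ is $C^3$ with $f'<0$ on $(a,b)$, and $f$ is polynomial-time computable on $[y,b]$ for every rational $y\in(a,b)$. We write $g=-1/f'$.
\end{definition}

\begin{definition}
Problem (\ref{eq:main}) is \emph{tractable} if, given $R$, $\bar A$, $\varepsilon>0$ and, for the quantile loss, $p$, a rational $X$ with $E(X^\uparrow)\le E^*+\varepsilon$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$. It is \emph{NP-hard} if it is NP-hard to calculate $E^*$ within $\varepsilon$ from the same input.
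\end{definition}

For a smooth $t$-norm, $E(X^\uparrow)$ can be evaluated to any accuracy, so these two properties exclude each other unless $\mathrm P=\mathrm{NP}$. They will be separated by the following conditions on a summand:
\begin{align}
g'(x')&\le g'(x)&&\text{for all }a<x<x'<b,\label{eq:cq}\\
g'(x')-\frac{g(x')}{1-x'}&\le g'(x)+\frac{g(x)}{x}&&\text{for all }a<x<x'<b.\label{eq:cs}
\end{align}
The first is a differential form of $D$-convexity; see \cite{owa} for characterizations of that property.

\begin{lemma}\label{lem:dconvex}
A summand whose generator is $C^2$ with $f'<0$ on $(a,b)$ is $D$-convex if and only if (\ref{eq:cq}) holds.
\end{lemma}

\begin{proof}
Let $r\in(a,b)$ and $t(x)=T(r,x)$. Where $t>a$, we have $f(t)=f(r)+f(x)$, so
\[
t'=\frac{g(t)}{g(x)}>0,\qquad t''=\frac{g(t)}{g(x)^2}\big(g'(t)-g'(x)\big).
\]
Elsewhere, $t$ is constant on an initial interval, which does not affect convexity. As $r$ varies, $t(x)$ takes every value in $(a,x)$. The cases $r=a$ and $r=b$ are trivial.
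\end{proof}

\begin{definition}
A scale $\varphi$ is \emph{convexifying} if it fixes the idempotent elements, all summands of $T^\varphi$ are $D$-convex, and $L(y,\varphi^{-1}(\cdot))$ is convex on each summand for every $y\in[0,1]$.
\end{definition}

Such a scale serves only as a change of variable. The loss that is minimized stays the same.

\begin{proposition}\label{prop:convex}
If a smooth $t$-norm has a convexifying scale $\varphi$ such that $\varphi$ and $\varphi^{-1}$ are polynomial-time computable, then (\ref{eq:main}) is tractable.
\end{proposition}

\begin{proof}
We work with $T^\varphi$, $\varphi\circ R$ and $\ell_u=L(\bar A(u),\varphi^{-1}(\cdot))$. Let $\delta=\varepsilon/(4n)$. There is an integer $\Lambda$ of polynomial length such that $|s-t|\le1/\Lambda$ implies $|\ell_u(s)-\ell_u(t)|\le\delta$. Then (\ref{eq:lip}) holds.

Cut $[0,1]$ at the endpoints of the summands and at the idempotent values of $R$. These points are rational and fixed by $\varphi$. On the closure of each resulting interval, $\ell_u$ is convex. So is $T^\varphi(r,\cdot)$ for every value $r$ of $\varphi\circ R$. Indeed, either the interval is a summand containing $r$, or the mapping equals $\min(r,\cdot)$ there and $r$ is not an interior point. Hence $\Phi$ is continuous and convex on the closure of each cell, and (F4) evaluates $F$ and $\Psi$ to any accuracy.

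Consequently, the convex extension of $\Psi$ in (F3) can be evaluated to any accuracy, and a second use of (F4) finds an almost minimizing point. The value at that point is an average of the values of $\Psi$ on at most $|V|+1$ level sets. We choose an almost best level set $Z$ and minimize $\Phi$ on the closure of $C_{k(Z)}$. With accuracy a small constant multiple of $\varepsilon$ at each of these stages, Lemma \ref{lem:cells} yields $Y$ with $\Phi(Y)\le\inf\Phi+\varepsilon/4$. By Lemma \ref{lem:penalty}, $Y^\uparrow$ is $\varepsilon/2$-optimal. We return a rational approximation $X$ of $\varphi^{-1}\circ Y$. Polynomially many digits suffice, by the modulus of continuity of $T$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $T$ be a smooth $t$-norm.
\begin{itemize}
\item[(a)] For the quantile loss, (\ref{eq:main}) is tractable if every summand satisfies (\ref{eq:cq}), i.e., is $D$-convex. Otherwise, it is NP-hard.
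\item[(b)] For the squared loss, a convexifying scale exists if every summand satisfies (\ref{eq:cs}), and (\ref{eq:main}) is tractable whenever one such scale and its inverse are polynomial-time computable. If some summand violates (\ref{eq:cs}), then (\ref{eq:main}) is NP-hard.
\end{itemize}
Both hardness statements hold even when $R$ is a $T$-equivalence. In (a), three fixed label values suffice.
\end{theorem}

\begin{proof}
Hardness is proved in Appendices A--C. Under (\ref{eq:cq}), the identity is convexifying for both losses by Lemma \ref{lem:dconvex}, and Proposition \ref{prop:convex} applies.

It remains to construct the scale in (b). Let $\varphi$ be $C^2$ with $\varphi'>0$ on the interior of a summand. The derivative of $(\varphi^{-1}(t)-y)^2$ at $t=\varphi(x)$ is $2(x-y)/\varphi'(x)$. It is non-decreasing for all $y\in[0,1]$ exactly when
\begin{equation}\label{eq:scale}
-\frac1{1-x}\le\frac{\varphi''(x)}{\varphi'(x)}\le\frac1x,\qquad a<x<b.
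\end{equation}
Assume (\ref{eq:cs}) and put
\[
h(x)=\sup_{x\le x'<b}\Big(g'(x')-\frac{g(x')}{1-x'}\Big).
\]
This function is continuous and non-increasing, and
\[
g'(x)-\frac{g(x)}{1-x}\le h(x)\le g'(x)+\frac{g(x)}x.
\]
Fix $x_0\in(a,b)$ and define $\varphi'(x)=\exp\int_{x_0}^x(h-g')/g$. Then (\ref{eq:scale}) holds, and it implies $\varphi'\le\max(1/x_0,1/(1-x_0))$. So $\varphi$ extends continuously to $[a,b]$, and an affine normalization makes it fix $a$ and $b$.

For the generator $f\circ\varphi^{-1}$ of $T^\varphi$, the function corresponding to $g$ has the value $g(x)\varphi'(x)$ at $t=\varphi(x)$. Its derivative with respect to $t$ is $g'+g\varphi''/\varphi'=h$, which is non-increasing. The transformed summand is therefore $D$-convex by Lemma \ref{lem:dconvex}. We do this on each summand and let $\varphi$ be the identity elsewhere.
\end{proof}

Some smoothness is needed for the hardness statements. If the generator is piecewise affine with rational data, Theorem \ref{thm:exact} applies whether or not the $t$-norm is $D$-convex.

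For the three classical families below, the scale in (b) is explicit and the classification is complete. The Hamacher ($\gamma\ge0$), Yager ($\lambda>0$) and Schweizer--Sklar ($\lambda\in\mathbb R$) $t$-norms are, respectively,
\begin{gather*}
\frac{xy}{\gamma+(1-\gamma)(x+y-xy)},\qquad
\Big(1-\big((1-x)^\lambda+(1-y)^\lambda\big)^{1/\lambda}\Big)_+,\\
(x^\lambda+y^\lambda-1)_+^{1/\lambda},
\end{gather*}
where the last one is $T_P$ for $\lambda=0$. They are smooth for rational parameters.

\begin{proposition}\label{prop:families}
For rational parameters, (\ref{eq:main}) is tractable in the ranges given in Table \ref{tab:families} and NP-hard outside them.
\end{proposition}

\begin{table}[H]
\centering
\begin{tabular}{llll}
\toprule
family & $g(x)$, up to a factor & quantile loss & squared loss\\
\midrule
Hamacher & $x(\gamma+(1-\gamma)x)$ & $\gamma\ge1$ & $\gamma\ge1/4$\\
Yager & $(1-x)^{1-\lambda}$ & $\lambda\le1$ & $\lambda\le2$\\
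Schweizer--Sklar & $x^{1-\lambda}$ & $0\le\lambda\le1$ & $0\le\lambda\le2$\\
\bottomrule
\end{tabular}
\caption{Tractable members of three families of $t$-norms}
\label{tab:families}
\end{table}

\begin{proof}
The third column lists the cases where $g$ is concave. This settles the quantile loss, and both losses are tractable in these cases.

For the Hamacher family with $1/4\le\gamma<1$, the scale $\varphi(x)=x^2/(\gamma+(1-\gamma)x)^2$ gives $T^\varphi=T_P$. Here
\[
\frac{\varphi''(x)}{\varphi'(x)}=\frac1x-\frac{3(1-\gamma)}{\gamma+(1-\gamma)x},
\]
so (\ref{eq:scale}) reduces to $(1-\gamma)(2x-3x^2)\le\gamma$. This holds because $2x-3x^2\le1/3$. For $\gamma<1/4$, the left side of (\ref{eq:cs}) equals $1/2$ at $x'=1/3$, while the right side tends to $2\gamma<1/2$ as $x\to0$.

For $1<\lambda\le2$, the scales $1-(1-x)^\lambda$ and $x^\lambda$ transform the Yager and the Schweizer--Sklar $t$-norm, respectively, into $T_L$, and both satisfy (\ref{eq:scale}). For the Yager family with $\lambda>2$, the left side of (\ref{eq:cs}) is $(\lambda-2)(1-x')^{-\lambda}$, which is unbounded. For the Schweizer--Sklar family, the right side is $(2-\lambda)x^{-\lambda}$. As $x\to0$, it tends to $-\infty$ if $\lambda>2$. It tends to $0$ if $\lambda<0$, and in that case the left side is positive at $x'=1/2$.
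\end{proof}

\section{Properties}\label{sec:prop}

Monotonicity in $p$ is proved in \cite{source} for continuous Archimedean $t$-norms by following the steps of a flow algorithm. The lattice argument of Topkis \cite{topkis}, also used for penalized quantile regression in \cite{ghoshal}, gives it for every $t$-norm. We state a form that covers approximate solutions. For any scale $\varphi$, including the identity, let $E_p(X)=\sum_uL_p(\varphi(\bar A(u)),\varphi(X(u)))$.

\begin{proposition}\label{prop:mono}
Let $T$ be any $t$-norm and $p<q$. If the GR sets $X$ and $Y$ are $\varepsilon$-optimal for $E_p$ and $\varepsilon'$-optimal for $E_q$, respectively, then
\[
\sum_{u\in U}\big(\varphi(X(u))-\varphi(Y(u))\big)_+\le\frac{\varepsilon+\varepsilon'}{q-p}.
\]
In particular, every optimal solution for $p$ is contained in every optimal solution for $q$, and at most countably many levels have more than one optimal solution.
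\end{proposition}

\begin{proof}
Denote the sum by $D$. In $E_p(X)+E_q(Y)-E_p(X\cap Y)-E_q(X\cup Y)$, the terms $(x-y)_+$ of the loss cancel and the linear terms add up to $(q-p)D$. Since $X\cap Y$ and $X\cup Y$ are GR, this expression is at most $\varepsilon+\varepsilon'$. If two optimal solutions for one level differ at $u$, choose a rational $c$ strictly between their values. By the inclusion, each pair $(u,c)$ occurs for at most one level.
\end{proof}

\section{Didactic examples}\label{sec:ex}

In both examples, $U=\{u_1,u_2\}$ and $R(u_1,u_2)=R(u_2,u_1)=0.5$.

First, let $T=T_M$ and $\bar A=(0.1,0.6)$. A pair $(x_1,x_2)$ is GR if $x_1=x_2$ or if both values are at least $0.5$, so the feasible set is not convex. For the squared loss, it suffices to use $\Lambda=2$ and the intervals $[0,0.5]$ and $(0.5,1]$. Table \ref{tab:cells} shows the solutions of (\ref{eq:cell}).

\begin{table}[H]
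\centering
\begin{tabular}{l|llll}
\toprule
$k$ & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$\\
\midrule
minimizer & $(0.35,0.35)$ & $(0.5,0.6)$ & $(0.5,0.5)$ & $(0.5,0.6)$\\
$F(k)$ & $0.125$ & $0.16$ & $0.17$ & $0.16$\\
\bottomrule
\end{tabular}
\caption{Cell values for the minimum $t$-norm and the squared loss}
\label{tab:cells}
\end{table}

Submodularity reads $0.125+0.16\le0.16+0.17$. The granular approximation is $(0.35,0.35)$, while $(0.5,0.6)$ is only a local minimum. For the quantile loss, the solution is $(0.1,0.1)$ if $0<p<4/9$ and $(0.5,0.6)$ if $4/9<p<1$, in agreement with Proposition \ref{prop:mono}.

Next, let $T$ be the Hamacher product ($\gamma=0$) and $\bar A=(0,1)$. If $A(u_2)=x$, the best value of $A(u_1)$ is $T(0.5,x)=x/(1+x)$. The quantile cost is then
\[
(1-p)\frac{x}{1+x}+p(1-x),
\]
which is concave in $x$. For $1/5<p<1/2$, both $x=0$ and $x=1$ are local minima. Two instances that pull in opposite directions thus behave as one variable with a concave cost. The hardness proof exploits this effect.

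\section{Conclusion and future work}\label{sec:concl}

With rescaled losses, granular approximations can be calculated exactly in polynomial time for every continuous $t$-norm. With the original losses and a smooth $t$-norm, the problem is either convex on cells in a suitable scale or NP-hard, and an explicit inequality tells which. The hardness concerns high accuracy only, as Proposition \ref{prop:grid} shows.

We leave two questions open. Our reduction for the quantile loss chooses $p$ close to $1/2$ depending on the instance, and we do not know the exact boundary when $p$ is fixed. For the squared loss, we do not know whether the computability assumption in Theorem \ref{thm:main}(b) can always be removed, as it can for the families in Table \ref{tab:families}.

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}

\section{Difference constraints with one concave square}

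\textsc{Partition} asks whether some signed sum $\pm w_1\pm\dots\pm w_k$ of given positive integers is zero. It is NP-complete \cite{gj}.

\begin{lemma}\label{lem:partition}
From an instance of \textsc{Partition}, one can construct in polynomial time
\begin{gather*}
P=\{z\in\mathbb R^{m+1}:z_0=0,\ z_i-z_j\le d_{ij}\text{ for }0\le i,j\le m\},\\
Q(z)=q_0+\sum_{j=1}^mq_jz_j-2z_1^2,
\end{gather*}
with integer data satisfying $d_{ij}\ge0$, $d_{ii}=0$, $d_{ij}\le d_{il}+d_{lj}$ and $\sum_{j=1}^mq_j=0$, such that $\min_PQ=0$ if the answer is yes, and $\min_PQ\ge1$ otherwise.
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_k$ be positive integers with $c_i>\sum_{j<i}c_j$. Consider variables $s_i,t_i$, $0\le i\le k$, where $s_k=z_1$ and $t_k=z_0=0$, subject to
\begin{equation}\label{eq:gadget}
s_0=t_0,\qquad s_i,t_i\in[t_{i-1},\,s_{i-1}+c_i]\quad(1\le i\le k).
\end{equation}
These are difference constraints, and the origin satisfies them. All the variables, including $t_k=0$, lie in $[t_0,t_0+\sum_ic_i]$, so the feasible set is bounded.

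Put $e_i=s_i-t_i$. Then $e_0=0$, $e_k=z_1$ and $|e_i|\le e_{i-1}+c_i$. Squaring and summing gives
\begin{equation}\label{eq:theta}
\Theta_c:=\sum_{i=1}^k(2c_ie_{i-1}+c_i^2)-z_1^2\ge0.
\end{equation}
Equality forces $e_i=\pm(e_{i-1}+c_i)$ for all $i$, so that $z_1$ is a signed sum of $c_1,\dots,c_k$.

Conversely, let $z_1$ be such a sum. For $i=k,\dots,1$, define $s_{i-1}=\max(s_i,t_i)-c_i$ and $t_{i-1}=\min(s_i,t_i)$, so that $e_{i-1}=|e_i|-c_i$. A signed sum of $c_1,\dots,c_i$ has the sign of its last term. By induction, $e_{i-1}$ is therefore a signed sum of $c_1,\dots,c_{i-1}$, and $e_0=0$. Thus (\ref{eq:gadget}) holds and $\Theta_c=0$.

Now let $w=\sum_iw_i$. Take two copies of (\ref{eq:gadget}) that share only $z_0$ and $z_1$, one with $c_i=2^iw$ and one with $c'_i=2^iw+w_i$. Let $P$ be their feasible set and $Q=\Theta_c+\Theta_{c'}$. The linear part of $Q$ consists of differences $s_i-t_i$ with $i<k$, so $\sum_{j\ge1}q_j=0$.

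The value $Q=0$ is attained exactly when $\sum_i\sigma_ic_i=\sum_i\sigma_i'c_i'$ for some signs $\sigma_i,\sigma'_i$, that is, when
\[
\sum_i(\sigma_i-\sigma_i')2^iw=\sum_i\sigma_i'w_i.
\]
The left side is a multiple of $4w$ and the right side has absolute value at most $w$. So such signs exist exactly when the answer is yes. By total unimodularity, $P$ has integer vertices. As $Q$ is concave, its minimum is an integer, and it is non-negative by (\ref{eq:theta}). Finally, take $d_{ij}=\max_P(z_i-z_j)$.
\end{proof}

\section{Instances with a prescribed local cost}

Fix a smooth $t$-norm, one of the two losses, and a summand $[a,b]$ that violates the corresponding condition, (\ref{eq:cq}) or (\ref{eq:cs}). From now on, constants, including those in $O(\cdot)$, depend only on these choices.

For a point $y_0\in(a,b)$ to be chosen, let $\psi(\xi)=f^{-1}(f(y_0)-\xi)$. This is an increasing $C^3$ bijection from $\Omega=(f(y_0)-f(a),f(y_0))$ onto $(a,b)$, with
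\[
\psi(0)=y_0,\qquad\psi'=g(\psi),\qquad\psi''=g'(\psi)\,\psi'.
\]
For $r\in[a,b]$ and $\xi,\xi'\in\Omega$, we have
\begin{equation}\label{eq:diff}
T(r,\psi(\xi))\le\psi(\xi')\iff\xi-\xi'\le f(r).
\end{equation}

A \emph{pair} consists of an offset $\mu>0$, multiplicities $n^-,n^+\ge1$ and labels $y^-,y^+\in[0,1]$. Its cost function is
\[
G(t)=n^-L(y^-,\psi(t-\mu))+n^+L(y^+,\psi(t+\mu)).
\]
We need pairs with a prescribed small slope of either sign. One of them must be strictly concave and the others almost affine.

\begin{lemma}\label{lem:pairs}
There are constants $y_0\in(a,b)$ and $\nu,\delta,\kappa,c_0>0$, with $[-H,H]\subset\Omega$ for $H=\nu+3\delta$, such that the following holds for every sufficiently small rational $\eta>0$ and, in the quantile case, for a rational $p\in[1/3,2/3]$ determined by $\eta$. For all $|\tau|\le c_0\eta$ and $\beta\in\{0,\kappa\}$, there is a pair with
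\begin{gather*}
n^\pm=O(1),\qquad c_0\eta\le\mu\le\nu+\delta,\qquad y^-<\psi(-H),\qquad y^+>\psi(H),\\
G'(0)=\tau,\qquad G''(0)=-2\beta+O(\eta).
\end{gather*}
The numbers $p$, $y_0$, $\kappa$ and the parameters of the pair can be calculated to any accuracy in polynomial time from $\eta$ and approximations of $\tau$.
\end{lemma}

\begin{proof}
\emph{Quantile loss.} Since $g$ is $C^2$ and (\ref{eq:cq}) fails, there is an open interval $J\subset(a,b)$ on which $g''>0$. After shrinking $J$, the derivative $g'$ has a constant sign $\sigma\in\{-1,1\}$ on it. Take a rational $y_0\in J$. The ratio $\psi'(\nu)/\psi'(-\nu)$ is continuous and strictly monotone for small $\nu$, so we can choose a small $\nu>0$ and positive integers $N^\pm$ with
\[
N^-\psi'(-\nu)=N^+\psi'(\nu).
\]
Choose $\delta>0$ such that $\psi([-H,H])\subset J$, and put
\[
\kappa=\tfrac14\big(N^+\psi''(\nu)-N^-\psi''(-\nu)\big)
=\tfrac14N^+\psi'(\nu)\big(g'(\psi(\nu))-g'(\psi(-\nu))\big)>0.
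\]

Let $y^-=0$, $y^+=1$ and $p=1/(2+\sigma\eta)$, so that $1-p=(1+\sigma\eta)p$. Then $G'(0)=pD(\mu)$, where
\[
D(\mu)=(1+\sigma\eta)n^-\psi'(-\mu)-n^+\psi'(\mu),
\]
and
\[
G''(0)=p\big((1+\sigma\eta)n^-\psi''(-\mu)-n^+\psi''(\mu)\big).
\]
For constant $n^\pm$, the function $-\sigma D'$ lies between two positive constants on $[0,H]$.

For $\beta=0$, take $n^\pm=1$. Then $\sigma D(0)=\eta\psi'(0)$. If $c_0\le\psi'(0)/6$, then $|\tau/p|\le\eta\psi'(0)/2$, so $D(\mu)=\tau/p$ has a solution between two positive constant multiples of $\eta$. Decreasing $c_0$ ensures $\mu\ge c_0\eta$. Since $\psi''$ is Lipschitz, $G''(0)=O(\eta)$.

For $\beta=\kappa$, take $n^\pm=N^\pm$. Then $D(\nu)=O(\eta)$, so the equation has a solution $\mu=\nu+O(\eta)$, and $G''(0)=-2\kappa+O(\eta)$.

\emph{Squared loss.} Since (\ref{eq:cs}) fails, there are rationals $x^-<x^+$ in $(a,b)$ such that, with $g_\pm=g(x^\pm)$,
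\[
\Delta:=g'(x^+)-g'(x^-)>\frac{g_+}{1-x^+}+\frac{g_-}{x^-}.
\]
Define $y_0$ by $2f(y_0)=f(x^-)+f(x^+)$. Then $x^\pm=\psi(\pm\nu)$ for some $\nu>0$. For a positive integer $\omega_1$, let
\[
N^+=\Big\lfloor\frac{\omega_1}{g_+(1-x^+)}\Big\rfloor+1,\quad
N^-=\Big\lfloor\frac{\omega_1}{g_-x^-}\Big\rfloor+1,\quad
S=N^+g_+^2+N^-g_-^2.
\]
Fix $\omega_1$ so large that $S<\omega_1\Delta$. Put $\kappa=\omega_1\Delta-S$ and $\omega_0=S/\Delta\in(0,\omega_1)$. Let $\omega=\omega_0$ if $\beta=0$, and $\omega=\omega_1$ if $\beta=\kappa$. Take $\mu=\nu$, $n^\pm=N^\pm$, $c_0=1$ and
\[
y^+=x^++\frac{\omega}{N^+g_+},\qquad y^-=x^--\frac{\omega+\tau/2}{N^-g_-}.
\]
For small $\eta$, these labels lie in $(0,1)$, at a distance from $[x^-,x^+]$ bounded below by a positive constant. Hence a small constant $\delta$ meets the requirements. Differentiation gives $G'(0)=\tau$ and
\[
\tfrac12G''(0)=S-\omega\Delta+\tfrac\tau2g'(x^-)=-\beta+O(\eta).
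\]

\emph{Computability.} On compact subsets of $(a,b)$, the derivative $f'$ is bounded away from zero, so $y_0$ and $\psi$ are found by bisection. Since $\psi$ is $C^3$, difference quotients give $\psi'$ and $\psi''$ to any accuracy in polynomial time. The remaining quantities are fixed integers, explicit expressions in these values, or roots of functions whose derivatives are bounded away from zero.
\end{proof}

For the pairs in the lemma, $G$ is $C^3$ on $[-2\delta,2\delta]$ and its first three derivatives are $O(1)$, because the labels lie outside $\psi([-H,H])$.

\section{Proof of the hardness statements in Theorem \ref{thm:main}}

\emph{Construction.} Take $P$ and $Q$ from Lemma \ref{lem:partition}. Let $K\ge1$ be the maximum of all $|q_j|$ and $d_{ij}$, so that $|z_j|\le K$ on $P$. Put
\[
W=Cm,\qquad\eta=\frac{c_1}{mK^2},\qquad\rho=\eta^2.
\]
Here $C$ is a large integer constant, and $c_1$ is a small rational constant chosen after $C$. In particular, we require $W':=W\psi'(0)^2\ge2\kappa$ and $\rho K\le\min(\eta,c_0\eta,c_0\eta/\kappa,\delta/2)$. Define
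\[
\theta=\frac\kappa2\ \text{ for the quantile loss},\qquad
\theta=\frac{\kappa W'}{2(W'-\kappa)}\ \text{ for the squared loss}.
\]
In both cases, $\kappa/2\le\theta\le\kappa$. For $1\le j\le m$, take the pair from Lemma \ref{lem:pairs} with slope $\tau_j=\theta\rho q_j$, where $\beta_1=\kappa$ and $\beta_j=0$ for $j\ge2$. Denote its cost function by $G_j$.

The data set consists of groups of instances. Group $h_j$ has $n_j^+$ instances with label $y_j^+$, group $l_j$ has $n_j^-$ instances with label $y_j^-$, and group $o$ has $W$ instances with label $y_0$. Hence $n=O(m)$. Write $h_0=l_0=o$ and $\mu_0=0$. For all $(i,j)\ne(0,0)$, join $h_i$ and $l_j$ by an undirected edge of length
\[
\mu_i+\mu_j+\rho d_{ij}.
\]
Let $M(u,v)$ be the shortest path distance between the groups of $u$ and $v$. Every group is within $\nu+3\delta/2$ of $o$. Thus $M\le2\nu+3\delta$, while $2H<f(y_0)+H=f(\psi(-H))$. We may therefore define $R(u,v)=f^{-1}(M(u,v))$ for $u\ne v$, and $R(u,u)=1$. By the triangle inequality, $R$ is a $T$-equivalence. Its values and the labels will be made rational in Step 4.

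\medskip
\emph{Step 1: optimal solutions take values in $\psi([-H,H])$.} The constant set $y_0$ is GR. Its cost is at most the number of instances outside $o$, which is $O(m)$ independently of $C$. So, in an optimal solution $A$, some instance $v$ of $o$ has loss $O(1/C)$. For large $C$, this gives $A(v)=\psi(\zeta)$ with $|\zeta|\le\delta$.

Let $u\neq v$ and $r=R(u,v)=R(v,u)$. Then $f(r)\le\nu+2\delta$. If $A(u)>\psi(H)$, there is $\xi>H$ in $\Omega$ with $\psi(\xi)\le A(u)$. Then $T(r,\psi(\xi))\le\psi(\zeta)$, and (\ref{eq:diff}) gives $\xi\le\zeta+f(r)\le H$, a contradiction. Likewise, if $A(u)<\psi(-H)$, then $T(r,\psi(\zeta))\le\psi(\xi')$ for some $\xi'<-H$ in $\Omega$, which contradicts (\ref{eq:diff}).

\medskip
\emph{Step 2: reduction to $P$.} Write $A=\psi\circ\xi$ with $\xi\in[-H,H]^U$. By (\ref{eq:diff}), $A$ is GR exactly when $\xi$ is constant on groups and changes along each edge by at most the length of that edge. For $|\zeta|\le\delta$ and $z\in P$, define
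\begin{equation}\label{eq:intended}
\xi_{h_j}=\zeta+\mu_j+\rho z_j,\qquad\xi_{l_j}=\zeta-\mu_j+\rho z_j\qquad(0\le j\le m).
\end{equation}
These values lie in $[-H,H]$. They define a GR set, since for $(i,j)\ne(0,0)$,
\[
0\le c_0\eta-\rho K\le\xi_{h_i}-\xi_{l_j}\le\mu_i+\mu_j+\rho d_{ij}.
\]

Conversely, let $\xi$ be optimal and $\zeta=\xi_o$. Put
\[
z_i^+=\frac{\xi_{h_i}-\zeta-\mu_i}\rho,\qquad
z_j^-=\frac{\xi_{l_j}-\zeta+\mu_j}\rho,\qquad
z_j=\max_{0\le i\le m}(z_i^+-d_{ij}).
\]
The edges give $z_i^+-z_j^-\le d_{ij}$ for all $i,j$, so $z_j^+\le z_j\le z_j^-$. In particular, $z_0=0$. The triangle inequality for $d$ gives $z_i-z_j\le d_{ij}$, and therefore $z\in P$. Replacing $\xi$ by (\ref{eq:intended}) can only raise the groups $h_j$ and lower the groups $l_j$ within $[-H,H]$. This moves every instance towards its label and does not increase the cost. Hence
\begin{equation}\label{eq:reduced}
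E^*=\min_{z\in P}\ \min_{|\zeta|\le\delta}\Big(WL(y_0,\psi(\zeta))+\Sigma_z(\zeta)\Big),\qquad
\Sigma_z(\zeta)=\sum_{j=1}^mG_j(\zeta+\rho z_j).
\end{equation}

\medskip
\emph{Step 3: the optimal value.} Fix $z\in P$. With constants independent of $C$, we have $\Sigma_z'=O(m)$, $\Sigma_z''=O(m)$ and $\Sigma_z'(0)=O(m\rho K)$. For $\zeta=O(\rho K)$, Taylor's formula, $\rho K\le\eta$ and $\sum_{j\ge1}q_j=0$ give
\begin{equation}\label{eq:taylor}
\Sigma_z(\zeta)=\Gamma+\theta\rho^2\sum_{j=1}^mq_jz_j-\kappa(\zeta+\rho z_1)^2+O(m\eta K^2\rho^2),
\end{equation}
where $\Gamma=\sum_jG_j(0)$.

For the quantile loss, the first term in (\ref{eq:reduced}) is at least a positive constant times $W|\zeta|$. For large $C$, the inner minimum is thus attained at $\zeta=0$. There, the quadratic term in (\ref{eq:taylor}) equals $-2\theta\rho^2z_1^2$.

For the squared loss, the first term is at least a positive constant times $W\zeta^2$. For large $C$, the objective at $\zeta$ exceeds its value at $0$ by at least $m\zeta^2-O(m\rho K)|\zeta|$. So the inner minimum is attained at some $\zeta=O(\rho K)$. In this range, the first term equals $W'\zeta^2+O(m\eta K^2\rho^2)$. Furthermore,
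\[
\min_\zeta\big(W'\zeta^2-\kappa(\zeta+\rho z_1)^2\big)=-\frac{\kappa W'}{W'-\kappa}\rho^2z_1^2=-2\theta\rho^2z_1^2,
\]
and the minimizer $\kappa\rho z_1/(W'-\kappa)$ has absolute value at most $\rho K$.

For both losses, we conclude that
\begin{equation}\label{eq:value}
E^*=\Gamma+\theta\rho^2\Big(\min_PQ-q_0+O(m\eta K^2)\Big).
\end{equation}

\medskip
\emph{Step 4: rational data.} Let $\epsilon_0=\eta\rho^2$. For small $c_1$, we have $3\epsilon_0\le\delta/2$. For each unordered pair $u\ne v$, find a rational $R'(u,v)=R'(v,u)$ with
\[
M(u,v)+2\epsilon_0\le f(R'(u,v))\le M(u,v)+3\epsilon_0,
\]
and put $R'(u,u)=1$. Such values exist in $[\psi(-H),b]$. Bisection finds them in polynomial time, because $f$ is polynomial-time computable there. For distinct $u,v,w$,
\[
f(R'(u,v))+f(R'(v,w))\ge M(u,w)+4\epsilon_0\ge f(R'(u,w)),
\]
so $R'$ is a $T$-equivalence.

Since $R'\le R$, every GR set for $R$ is GR for $R'$. Conversely, Step 1 also applies to $R'$, so an optimal solution for $R'$ has the form $\psi\circ\xi$ with $\xi\in[-H,H]^U$. The vector $\tilde\xi_u=\max_v(\xi_v-M(u,v))$ lies in $[-H,H]^U$, defines a GR set for $R$, and satisfies $0\le\tilde\xi_u-\xi_u\le3\epsilon_0$. Passing from $R$ to $R'$ thus changes the optimal value by $O(m\epsilon_0)$. The same holds for rounding the labels to rationals within $\epsilon_0$. In the quantile case, the labels are already the fixed rationals $0$, $y_0$ and $1$. Hence (\ref{eq:value}) remains valid for the rational instance.

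\medskip
Finally, $m\eta K^2=c_1$, so we can choose $c_1$ to make the error term inside the parentheses in (\ref{eq:value}) at most $1/8$ in absolute value. The instance has polynomial size, $\log(1/\rho)$ is polynomially bounded, and $\Gamma$ and $\theta$ can be calculated to any accuracy in polynomial time. An approximation of $E^*$ within $\kappa\rho^2/16$ therefore determines $\min_PQ$ within $1/3$. By Lemma \ref{lem:partition}, this decides \textsc{Partition}. \qed

\end{document}
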